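# A sharp sparsity threshold for the spaCRT with binary treatments and heavy-tailed outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

The spaCRT replaces the resampling in the distilled conditional randomization test (dCRT) by a saddlepoint approximation, and is intended for sparse data. We determine how much sparsity it tolerates. We consider $n$ i.i.d. observations with a fixed outcome law, uniformly consistent regression fits, and a binary treatment whose propensities are of order $m/n$, where $m\to\infty$ and $m/n\to0$. Let $\gamma>2$ and $1\le T=o(\sqrt m)$. The approximation has vanishing relative error at all positive cutoffs up to $T$ standard deviations, for every outcome noise with $\gamma$ finite moments, if and only if
$$m\gtrsim n^{2/\gamma}\min\{1,T/\log n\}^2 .$$
When $m=o(n^{2/\gamma}/\log^2n)$ and the noise has a Pareto upper tail of index $\gamma$, the Type-I error of the unmodified one-sided spaCRT tends to $1/2$ at every level below $1/2$, although the dCRT and the normality-based test both remain valid. These failures come from a computable *horizon* in the cumulant generating function, beyond which the saddlepoint approximation to any asymptotically normal law is inconsistent at fixed cutoffs.

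**Keywords:** conditional randomization test, heavy tails, lower bound, saddlepoint approximation, sparsity.

## 1 Introduction

### 1.1 Sparsity and the conditional saddlepoint approximation

Niu, Ray Choudhury, and Katsevich (2025) proved that the saddlepoint approximation (SPA) of Lugannani and Rice (1980) has vanishing relative error for averages of conditionally independent summands, under tail and variance conditions. Applying it to the dCRT (Liu et al., 2022), they obtained the spaCRT. It is meant for data such as single-cell CRISPR screens, where few units are treated and the normality-based GCM test (Shah and Peters, 2020) is poorly calibrated.

With a binary treatment the resampling law has bounded support, so its cumulant generating function (CGF) always exists. One might therefore expect the spaCRT to work whenever the normal approximation does. We show that this is false, and we find the exact boundary.

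The obstacle is a unit with a large outcome and a small chance of being treated. Such a unit is almost never selected in a resample, so it barely affects the dCRT. Exponential tilting, however, can let it dominate the second derivative of the CGF.

### 1.2 Existing results

Let $m$ be the expected number of treated units. In our model, the variance condition of Niu, Ray Choudhury, and Katsevich (2025) excludes $m/n\to0$. A later version of their paper (Niu et al., rev., Theorem 1) allows sparsity and is the strongest guarantee we know. It builds on Sakhanenko (1991); see also Fan, Grama, and Liu (2015).

For a unit-variance Bernoulli sum with weights $a_i$ and Lyapunov ratio $\ell$, that theorem bounds the relative error at a cutoff $w>0$ by $C\ell(1+w)$, provided
$$\ell(1+w)\le c\qquad\text{and}\qquad w\max_i|a_i|\le c. \tag{1}$$
Its authors show that this rate is attained in special cases. Our question is what happens when (1) fails.

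Individual failures of the SPA are known. Booth and Wood (1995) gave an example in which the Lugannani–Rice formula is negative. Dominant weights in Bernoulli sums receive special treatment in credit risk (Huang, Oosterlee, and van der Weide, 2007). The linear stretch of the rate function that appears below is familiar from non-steep limits in large deviations (Dembo and Zeitouni, 1998). The domination of an empirical CGF by extreme observations is studied by Ben Arous, Bogachev, and Molchanov (2005). We know of no necessary and sufficient sparsity condition for the spaCRT.

### 1.3 Our contributions

1. **A horizon for the SPA.** For any asymptotically normal sequence of laws with finite CGFs, the SPA is consistent at fixed positive cutoffs below a horizon $h$ and inconsistent above it (Theorem 1). For Bernoulli sums with $h=o(\log(1/\ell))$, the horizon gives the range of relative accuracy up to an arbitrarily small additive constant (Theorem 2).

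2. **The exact sparsity threshold for accuracy.** For binary treatments, a fixed outcome law and consistent fits (Assumptions 1–2), we characterize when the relative error vanishes for all noise laws with $\gamma>2$ moments (Theorem 3 and Table 1). In the far tail, the sufficient condition improves on (1) by a polynomial factor.

3. **The exact threshold for Type-I error control.** In the same model, we find when the one-sided spaCRT keeps a fixed level, and its limiting Type-I error in the critical window for Pareto tails. It keeps its level at every sparsity if and only if the upper tail of the noise has an exponential moment (Theorem 4).

| Cutoffs up to $T$ standard deviations | Sufficient by (1) | Necessary and sufficient |
|---|---|---|
| $T\asymp1$ | $m\gtrsim n^{2/\gamma}$ | $m\gtrsim n^{2/\gamma}/\log^2n$ |
| $T\asymp\sqrt{\log n}$ | $m\gtrsim n^{2/\gamma}\log n$ | $m\gtrsim n^{2/\gamma}/\log n$ |
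| $\log n\le T=o(\sqrt m)$ | $m\gtrsim T^2n^{2/\gamma}$ | $m\gtrsim n^{2/\gamma}$ |

*Table 1: Conditions for vanishing relative error under $\gamma$ moments.*

**Paper outline.** Section 2 gives the general results. Section 3 describes the sparse model, and Section 4 states the limits of the spaCRT. Section 5 is a discussion. All proofs are in the Appendix.

## 2 The horizon of the SPA

Let $S$ have mean zero, variance one and a CGF $K$ that is finite on $\mathbb R$. Write $p(w)=\mathbb P[S\ge w]$ and $\bar\Phi=1-\Phi$. For $w\ne0$, let $s$ solve $K'(s)=w$, and set
$$r=\operatorname{sgn}(w)\sqrt{2(sw-K(s))},\qquad \lambda=s\sqrt{K''(s)}.$$
The Lugannani–Rice and Barndorff-Nielsen (1986) approximations are
$$p_{\rm LR}(w)=\bar\Phi(r)+\phi(r)\Big(\frac1\lambda-\frac1r\Big),\qquad p_{\rm BN}(w)=\bar\Phi\Big(r+\frac1r\log\frac\lambda r\Big). \tag{2}$$
We set both to $1/2$ at $w=0$, and to $1$ if no saddlepoint exists. The *horizon* of $S$ is
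$$h=\inf\{t>0:K(t)\ge t^2/2+1\}\in(0,\infty]. \tag{3}$$
The results of this section concern deterministic sequences of laws. We later apply them conditionally on the data. The index $n$ is often suppressed.

### 2.1 Fixed cutoffs and arbitrary laws

**Theorem 1.** *Let $S_n$ be as above, with $S_n\Rightarrow N(0,1)$. Suppose $h_n\to h\in[0,\infty]$ and $w_n\to w\in\mathbb R$.*

*(a) If $0<w<h$, then $p_{\rm LR}(w_n)$ and $p_{\rm BN}(w_n)$ tend to $\bar\Phi(w)$.*

*(b) If $w>h$, then with $\rho=\sqrt{2hw-h^2}$,*
$$p_{\rm LR}(w_n)\to\bar\Phi(\rho)-\phi(\rho)/\rho\in[-\infty,0),\qquad p_{\rm BN}(w_n)\to0.$$

*(c) If $w<0$, both approximations have limit inferior at least $\bar\Phi(w)$.*

**Remark 1 (Scope).** No independence is assumed, so the theorem also covers permutation and bootstrap laws. For sign-flipping, $K(t)\le t^2/2$ and hence $h=\infty$. That classical example therefore cannot exhibit the failure in (b).

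### 2.2 Growing cutoffs and Bernoulli sums

Now let
$$S=\sum_i a_i(\widetilde X_i-\mu_i),\qquad \widetilde X_i\overset{\rm ind}\sim\mathrm{Ber}(\mu_i),\qquad 0<\mu_i\le\tfrac12,\qquad \sum_iv_ia_i^2=1, \tag{4}$$
where $v_i=\mu_i(1-\mu_i)$. Put $\ell=\sum_iv_i|a_i|^3$ and $L=\log(1/\ell)$.

**Theorem 2.** *Consider a sequence of sums (4) with $L\to\infty$. Let $1\le T=o(L)$, and fix $\varepsilon\in(0,1)$.*

*(a) We have $p_{\rm LR}(w)/p(w)\to1$ uniformly over $0<w\le\min\{T,h-\varepsilon\}$.*

*(b) If $h\le T$, then $\limsup p_{\rm LR}(h+\varepsilon)/p(h+\varepsilon)\le0$. If also $h\to\infty$ and $\max_ia_i=o(h^4)$, then $0<p_{\rm LR}(h+\varepsilon)<1$ eventually.*

*(c) For all large $n$, the inequality $T\max_ia_i\le L/8$ implies $h\ge4T$, while $Ta_j\ge\max\{L,2\log(1/\mu_j)\}$ for some $j$ implies $h\le T$.*

Deeper in the tail, condition (1) can fail by a polynomial factor without harming the SPA.

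**Proposition 1.** *Consider sums (4) with $\max_i|a_i|\to0$ and $\sum_i|a_i|^\gamma=O(1)$ for some $\gamma>2$. Suppose $\eta=\eta_n>0$ satisfies $\sum_{|a_i|\le\eta}v_ia_i^2\ge1/2$. If $T\eta\to0$, then $p_{\rm LR}(w)/p(w)\to1$ uniformly over $0<w\le T$.*

**Remark 2 (Proof technique).** In Proposition 1 the tilted variance may diverge, and $\lambda/r$ need not tend to one. We therefore prove a local limit theorem after tilting, in the tradition of Bahadur and Ranga Rao (1960), Stone (1965), and Chaganty and Sethuraman (1993). The additional ingredient is a bound on the tilted characteristic function that does not depend on how the tilt redistributes the variance.

## 3 The spaCRT in a sparse model

For each $n$ we observe i.i.d. triples $(X_i,Y_i,Z_i)$ with $X_i\in\{0,1\}$, and we test $H_0:X\perp\!\!\!\perp Y\mid Z$. Let $\mu_x(Z)=\mathbb E[X\mid Z]$ and $\mu_y(Z)=\mathbb E[Y\mid Z]$. We call $U=Y-\mu_y(Z)$ the noise.

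**Assumption 1 (Sparse treatment).** *The law of $(Y,Z)$ does not depend on $n$, and $0<\mathbb E U^2<\infty$. For large $n$ we have $\mu_x(Z)=(m/n)g(Z)$, where $m=m_n\to\infty$ and $m/n\to0$. The function $g$ is fixed, is bounded away from $0$ and $\infty$, and has $\mathbb Eg(Z)=1$.*

**Assumption 2 (Consistent fits).** *The fit $\widehat\mu_x$ is a function of the data $(X,Z)$, and $\widehat\mu_y$ is a function of $(Y,Z)$. The errors*
$$\delta_x=\max_i|\widehat\mu_x(Z_i)/\mu_x(Z_i)-1|,\qquad \delta_y=\max_i|\widehat\mu_y(Z_i)-\mu_y(Z_i)|$$
*and the product $\sqrt m\,\delta_x\delta_y$ are all $o_{\mathbb P}(1)$.*

The true regression functions satisfy Assumption 2. So do the sample means when there are no covariates. Write $\sigma^2=\mathbb E[g(Z)U^2]$, and define
$$\mu_i=\widehat\mu_x(Z_i),\qquad e_i=Y_i-\widehat\mu_y(Z_i),\qquad V=\sum_iv_ie_i^2,\qquad a_i=e_i/\sqrt V .$$
With probability tending to one, the standardized resampling law of the dCRT has the form (4). From now on $p$, $K$ and $h$ refer to this conditional law.

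The observed statistic is $W_n=\sum_ia_i(X_i-\mu_i)$. Since (2) is invariant under rescaling,
$$p_{\rm dCRT}=p(W_n),\qquad p_{\rm spaCRT}=p_{\rm LR}(W_n).$$
Each test rejects when its p-value is at most $\alpha$. The GCM test instead refers the studentized sum of the products $(X_i-\mu_i)e_i$ to the upper tail of $N(0,1)$.

## 4 Theoretical limits of the spaCRT

### 4.1 Approximation accuracy

Define $\mathrm{RE}_n(T)=\sup_{0<w\le T}|p_{\rm LR}(w)/p(w)-1|$, with value $\infty$ if $p(T)=0$.

**Theorem 3 (Sharp sparsity threshold).** *Fix $\gamma>2$, a sequence $m$ as in Assumption 1, and a sequence $1\le T=o(\sqrt m)$. Suppose*
$$\liminf_{n\to\infty}\frac{m}{n^{2/\gamma}\min\{1,T/\log n\}^2}>0. \tag{5}$$
*Then $\mathrm{RE}_n(T)\to0$ in probability whenever Assumptions 1–2 hold and $\mathbb E|U|^\gamma<\infty$.*

*Conversely, suppose (5) fails. Then there is a null model without covariates, satisfying Assumption 1 and $\mathbb E|U|^\gamma<\infty$, in which $\mathbb P[\mathrm{RE}_n(T)\ge1/2]\to1$ along a subsequence, for all fits satisfying Assumption 2.*

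**Remark 3 (Four moments).** For bounded treatments, Niu, Ray Choudhury, and Katsevich (2025) assume four moments and obtain accuracy up to $o(\sqrt n)$ standard deviations. The sparse analogue of this range is $o(\sqrt m)$. By Theorem 3, their conclusion extends to the whole of that range exactly when $m\gtrsim\sqrt n$.

### 4.2 Type-I error

**Theorem 4.** *Suppose $H_0$ and Assumptions 1–2 hold, and fix $\alpha\in(0,1/2)$. The Type-I errors of the dCRT and the GCM test tend to $\alpha$. Let $\alpha_n$ be the Type-I error of the spaCRT, computed with either formula in (2).*

*(a) Fix $\gamma>2$ and the sequence $m$. If $\liminf m\log^2n/n^{2/\gamma}>0$, then $\alpha_n\to\alpha$ whenever $\mathbb E|U|^\gamma<\infty$. Otherwise there is a model with $\mathbb E|U|^\gamma<\infty$ in which $\alpha_n\to1/2$ along a subsequence.*

*(b) Fix $g$ and the law of $(Y,Z)$. If $\mathbb Ee^{cU}<\infty$ for some $c>0$, then $\alpha_n\to\alpha$ for every sequence $m$ allowed by Assumption 1. Otherwise there is such a sequence for which $\alpha_n\to1/2$ along a subsequence.*

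*(c) Suppose $\mathbb P[U>y]\sim(y_0/y)^\gamma$ as $y\to\infty$, with $\gamma>2$ and $y_0>0$. Suppose also that $\sqrt m\log n/n^{1/\gamma}\to\kappa\in[0,\infty]$. Then*
$$\alpha_n\to\mathbb E\max\{\alpha,\bar\Phi(H)\},\qquad H=\Big(1-\frac2\gamma\Big)\frac{\sigma\kappa}{y_0}\,\mathcal E^{1/\gamma},\qquad\mathcal E\sim\mathrm{Exp}(1).$$
*This limit is $1/2$ at $\kappa=0$, and it exceeds $\alpha$ for every finite $\kappa$.*

**Remark 4 (The role of untreated units).** The normal approximation needs only $m\to\infty$. The spaCRT is also sensitive to the largest outcome among all $n$ units. Adding untreated units lowers $\kappa$ in (c), and so raises the limiting Type-I error.

**Remark 5 (Range checks).** In their simulations, Niu, Ray Choudhury, and Katsevich (2025) substitute the GCM p-value when $p_{\rm LR}\notin[0,1]$. Theorem 4 concerns the procedure without this safeguard. By Theorem 1(b), the safeguard does catch the fixed-level failure, by handing the decision to the GCM test.

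It cannot catch the failure of $p_{\rm BN}$, the form used by Dey et al. (2017), which always lies in $[0,1]$. Nor does it protect small p-values. For example, take $a_1=\sqrt{\log n}$ and $\mu_1=n^{-1/4}$ in (4), with $n-1$ further summands having equal weights and $\mu_i=1/2$. Then $L\sim\frac14\log n$, and $h\asymp\sqrt{\log n}$ by Theorem 2(c). By Theorem 2(b), $p_{\rm LR}(h+\varepsilon)$ lies in $(0,1)$ and understates the exact p-value by a diverging factor.

## 5 Discussion

Under a moment assumption, condition (5) is the exact limit of the spaCRT in the sparse Bernoulli model. The method works in a larger region than earlier bounds cover, but it can fail where the normal approximation is valid. The horizon (3) depends only on the CGF that the spaCRT already evaluates, so comparing $W_n$ with $h$ is a natural diagnostic.

Our results are asymptotic and come without rates. They do not conflict with the good performance reported for negative binomial outcomes, which have exponential moments when the mean is bounded and the size parameter is fixed. They do apply to lognormal and Poisson–lognormal outcomes, which have none. We have not treated non-binary treatments, or cutoffs of order $\sqrt m$, where lattice effects enter.

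# Appendix

**Notation.** Throughout, $N$ is a standard normal variable. For $y>0$ we use the standard bounds
$$\phi(y)(y^{-1}-y^{-3})<\bar\Phi(y)<\phi(y)/y,\qquad \phi(y)/\bar\Phi(y)\le y+1 .$$
Tilting (4) by $t\ge0$ keeps the summands independent. It gives them success probabilities $q_i(t)$ with odds $\omega_i(t)=\mu_ie^{ta_i}/(1-\mu_i)$. The CGF $k_i$ of the $i$th summand satisfies
$$k_i'=a_i(q_i-\mu_i),\qquad k_i''=a_i^2q_i(1-q_i),\qquad|k_i'''|\le|a_i|k_i'',\qquad q_i(t)\le\mu_ie^{ta_i^+}. \tag{6}$$

## A Proof of Theorem 1

Since $S_n\Rightarrow N$, the point $w_n$ is eventually interior to the convex hull of the support of $S_n$. Hence the saddlepoint $s_n$ exists. Assume first that $w>0$.

### A.1 Locating the saddlepoint

Let $0<t<t'<h$ and $t_n\to t$. By (3), $\mathbb Ee^{t'S_n}$ is bounded, so $S_n^je^{t_nS_n}$ is uniformly integrable for $j=0,1,2$. Therefore
$$K_n'(t_n)\to t,\qquad K_n''(t_n)\to1. \tag{7}$$

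Next let $t>h$. We have $\mathbb Ee^{h_nS_n}\to e^{1+h^2/2}$. For each $A>0$, we also have $\mathbb E[e^{h_nS_n};S_n\le A]\to\mathbb E[e^{hN};N\le A]\le e^{h^2/2}$. It follows that $\liminf\mathbb Ee^{tS_n}\ge(e-1)e^{(t-h)A}$. Since $A$ is arbitrary,
$$K_n(t)\to\infty\quad\text{and}\quad K_n'(t)\ge K_n(t)/t\to\infty\qquad(t>h). \tag{8}$$
As $K_n'$ is increasing, (7) and (8) give $s_n\to s_*:=\min\{w,h\}$.

### A.2 The tilted law

Let $Q_n$ be the law of $S_n$ tilted by $s_n$. Its density $e^{s_nx-K_n(s_n)}$ is at most one for $x<0$, and its mean is $w_n$. Thus $\int|x|\,dQ_n\le w_n+2$, and $(Q_n)$ is tight.

For continuous $f$ with compact support,
$$e^{K_n(s_n)}\int f\,dQ_n=\mathbb E[f(S_n)e^{s_nS_n}]\to e^{s_*^2/2}\,\mathbb Ef(N+s_*).$$
By tightness, $Q_n\Rightarrow N(s_*,1)$ and $K_n(s_n)\to s_*^2/2$. Hence $r_n^2\to2s_*w-s_*^2$. If $w<h$, then (7) also gives $\lambda_n\to w$, which proves (a).

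### A.3 Beyond the horizon

Let $w>h$. The means of $Q_n$ tend to $w$, while the weak limit has mean $h$. So the variances cannot be bounded along any subsequence, and $K_n''(s_n)\to\infty$. If $h>0$, this gives $\lambda_n/r_n\to\infty$.

If $h=0$, we use $\lambda_n^2/r_n^2\ge s_nK_n''(s_n)/(2w_n)$. Note that
$$\mathbb E[S_n(e^{s_nS_n}-1)]=w_ne^{K_n(s_n)}\ge w_n .$$
For $A>0$, the event $\{s_nS_n\le A\}$ contributes at most $s_ne^A\,\mathbb ES_n^2\to0$ to the left side. Thus $\liminf s_n\mathbb E[S_n^2e^{s_nS_n}]\ge Aw$ for every $A$. Since $K_n(s_n)\to0$ and $s_nw_n^2\to0$, we get $s_nK_n''(s_n)\to\infty$. Again $\lambda_n/r_n\to\infty$.

Part (b) now follows from $r_n\to\rho$ and (2), on writing $p_{\rm LR}=\bar\Phi(r)-(1-r/\lambda)\phi(r)/r$.

### A.4 Negative cutoffs

If $w=h>0$, then $r_n\to w$, and $\liminf K_n''(s_n)\ge1$ by Fatou's lemma. Together with (a) and (b), this shows that both approximations have limit superior at most $\bar\Phi(w)$ for every $w>0$.

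Replacing $(S_n,w_n)$ by $(-S_n,-w_n)$ replaces each approximation by one minus itself. Applying the preceding bound along subsequences on which the horizon of $-S_n$ converges proves (c). ∎

## B Proof of Theorem 2

### B.1 Separating the large weights

Let $B=L/(8T)$, so that $B\to\infty$. Put $I=\{i:a_i>B\}$ and $\delta=e^{-L/3}$. Write $S=S_0+S_1$ and $K=K_0+K_1$, where $S_1$ collects the summands in $I$. We have $\sum_I\mu_ia_i^j\le2\ell$ for $j=0,1,2$.

For $0\le t\le4T$, (6) gives $\sum_{i\notin I}|a_i|^3q_i(t)\le2\ell e^{4TB}=2e^{-L/2}$. This bounds $|K_0'''|$. Integrating, on $[0,4T]$ we obtain
$$K_0''(t)=1+O(\delta),\qquad K_0'(t)=t+O(\delta),\qquad K_0(t)=t^2/2+O(\delta). \tag{9}$$

Tilt $S_0$ by $y\in[0,4T]$. By the Berry–Esseen theorem and (9), the tilted law of $S_0-y$ is within $O(\delta)$ of $N(0,1)$ in Kolmogorov distance. The function $x\mapsto e^{-yx}\mathbb 1(x\ge0)$ has total variation at most $2$. Undoing the tilt gives
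$$\mathbb P[S_0\ge y]=e^{K_0(y)-y^2}\{e^{y^2/2}\bar\Phi(y)+O(\delta)\}=(1+o(1))\bar\Phi(y). \tag{10}$$
By the untilted Berry–Esseen bound, the final estimate holds uniformly for all $y\le4T$.

With probability at least $1-2\ell$, no $\widetilde X_i$ with $i\in I$ equals one, and then $S_1\ge-2\ell$. Hence
$$p(w)\ge(1-o(1))\bar\Phi(w)\qquad\text{uniformly on }[0,2T]. \tag{11}$$

On $[0,4T]$ we also have $K_1(t)=\sum_I\log(1+\omega_i(t))+O(\delta)$. Combining this with (3) and (9), for large $n$,
$$\sum_I\omega_i(t)\le2\ \text{ for }0\le t\le\min\{h,4T\},\qquad\sum_Iq_i(h)\ge\tfrac12\ \text{ if }h\le4T. \tag{12}$$
The second statement uses $\prod_I(1-q_i(h))=e^{-1+o(1)}$. The first implies that for each fixed $\varepsilon'>0$,
$$\sum_Ia_i^3\omega_i(t)\le2\sup_{a>B}a^3e^{-\varepsilon'a}\to0\qquad\text{for }0\le t\le\min\{h,4T\}-\varepsilon'. \tag{13}$$

### B.2 Proof of (a)

All estimates here are uniform in $w$. By (9) and (13), the functions $K(t)-t^2/2$, $K'(t)-t$, $K''(t)-1$ and $K'''(t)$ are $o(1)$ on $[0,w+\varepsilon/2]$. Thus $s=w+o(1)$, $r^2=w^2+o(1)$ and $\lambda\sim s$. For $w\ge1$ this gives $p_{\rm LR}(w)\sim\bar\Phi(w)$.

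For $w<1$, use the identities
$$r^2=2\int_0^stK''(t)\,dt,\qquad\lambda^2-r^2=\int_0^st^2K'''(t)\,dt. \tag{14}$$
They give $r\sim s$ and $1/\lambda-1/r\to0$. So again $p_{\rm LR}(w)\sim\bar\Phi(w)$.

It remains to match (11) with an upper bound. For $a,w\ge0$,
$$\bar\Phi(w-a)\le4e^{wa}\bar\Phi(w).$$
Indeed, for $a\le w$, integrating $\phi(y)/\bar\Phi(y)\le y+1$ gives the factor $e^{wa+1/2}$. For $a>w$, use $\bar\Phi(w-a)\le2\bar\Phi(0)$ and the case $a=w$.

Let $J=\sum_Ia_i\widetilde X_i\ge S_1$. By (10) and (13),
$$p(w)\le(1+o(1))\,\mathbb E\bar\Phi(w-J)\le(1+o(1))\bar\Phi(w)\Big\{1+4\big(e^{\sum_I\omega_i(w)}-1\big)\Big\}\sim\bar\Phi(w).$$

### B.3 Proof of (b)

Along subsequences on which $h$ has a finite limit, the claim follows from Lyapunov's central limit theorem and Theorem 1(b). So let $h\to\infty$, and put $w=h+\varepsilon$.

By (9) and (12), $K'(h)\ge h+B/2-o(1)>w$. By (9) and (13), $K'(h-\varepsilon')<w$ eventually, for each fixed $\varepsilon'>0$. Hence $s=h-o(1)$, and the saddlepoint equation gives $\sum_Ia_iq_i(s)\to\varepsilon$.

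Since $a_i>B$ on $I$, it follows that
$$\sum_Iq_i(s)\to0,\qquad K_1(s)\to0,\qquad K''(s)\ge(1-o(1))\varepsilon B.$$
Consequently $r^2=w^2-\varepsilon^2+o(1)$, and
$$p_{\rm LR}(w)\le\frac{\phi(r)}\lambda=O\Big(\frac{\phi(w)}{w\sqrt B}\Big)=o(\bar\Phi(w)).$$
With (11), this proves the first claim.

Also $K''(s)\le2+2\max_ia_i$ eventually. If $\max_ia_i=o(h^4)$, then $\lambda=o(r^3)$. Therefore $p_{\rm LR}(w)\ge\phi(r)(\lambda^{-1}-r^{-3})>0$ eventually.

### B.4 Proof of (c)

In the first case $I$ is empty, and (9) gives $h\ge4T$. In the second case $j\in I$ and $\omega_j(T)\ge e^{Ta_j/2}\ge e^{L/2}$. So (12) forces $h<T$. ∎

## C Proof of Proposition 1

Let $b=\max_i|a_i|$, and let $C$ bound $\sum_i|a_i|^\gamma$. Since $\ell\le b\to0$, Theorem 2(a) and (c) cover bounded cutoffs. By passing to subsequences, it suffices to treat $w\to\infty$ with $w\eta\to0$.

### C.1 Simplifying the Lugannani–Rice formula

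By (6), $k_i''(t)\ge e^{-|a_i||t-t'|}k_i''(t')$ for $t,t'\ge0$. So the weights with $|a_i|\le\eta$ contribute at least $1/(2e)$ to $K''(t)$ on $[0,1/\eta]$. Hence the saddlepoint exists, $s\le2ew$, and $s\eta\to0$. Since $w\le se^{sb}$, we also have $s\to\infty$.

Put $\tau^2=K''(s)\ge1/(2e)$, so that $\lambda=s\tau\to\infty$. By (14), $r^2\ge s^2/(2e)$. Restricting the same integral to $[s-1,s]$ gives $r^2\ge s\tau^2$ eventually. Thus $\lambda/r^3\le\sqrt s/r^2\to0$, and
$$p_{\rm LR}(w)\sim\phi(r)/\lambda .$$

Let $\mathbb P_s$ be the tilted law, and let $D=s(S-w)$. Then $p(w)=e^{-r^2/2}\,\mathbb E_s[e^{-D};D\ge0]$. It remains to show that
$$\lambda\,\mathbb E_s[e^{-D};D\ge0]\to\phi(0). \tag{15}$$

### C.2 Bounding the tilted characteristic function

Let $\psi(u)=\mathbb E_se^{iu(S-w)}$. We have $|1-q+qe^{ix}|\le e^{-q(1-q)(1-\cos x)}$, and $1-\cos x\ge x^2/3$ for $|x|\le1$. Therefore
$$|\psi(u)|\le e^{-u^2G(u)/3},\qquad G(u)=\sum_{|a_i|\le1/|u|}k_i''(s).$$

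For $|u|\le1/b$ we have $G(u)=\tau^2$. Whatever the tilt, the omitted terms sum to at most $\sum_{|a_i|>1/|u|}a_i^2\le C|u|^{\gamma-2}$. So for $|u|\le1/\eta$,
$$G(u)\ge\max\{1/(2e),\ \tau^2-C|u|^{\gamma-2}\}.$$
Distinguishing whether or not $\tau^2\ge2C|u|^{\gamma-2}$, we obtain on this range
$$\tau|\psi(u)|\le\tau e^{-\tau^2u^2/6}+(2C|u|^{\gamma-2})^{1/2}e^{-u^2/(6e)}.$$
The integral of the right side over $|u|>1/b$ tends to zero, because $b\to0$ and $\tau$ is bounded below.

On $|u|\le1/b$, substitute $x=\tau u$. Lindeberg's theorem gives $\psi(x/\tau)\to e^{-x^2/2}$, with dominating function $e^{-x^2/3}$. Hence
$$\tau\int_{|u|\le1/\eta}\big|\psi(u)-e^{-\tau^2u^2/2}\big|\,du\to0. \tag{16}$$

### C.3 The local limit theorem

Let $\xi$ be independent of $S$, with characteristic function $(1-|u|)_+$, and put $D'=D+s\eta\xi$. By Fourier inversion, (16) and $\eta/\tau\to0$, the variable $D'$ has a density $f$ under $\mathbb P_s$ satisfying
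$$\lambda f(x)=\phi(x/\lambda)+o(1)\qquad\text{uniformly in }x.$$

Let $\theta=\sqrt{s\eta}$ and $\pi_n=\mathbb P[|s\eta\xi|\ge\theta]$. Both tend to zero. Fix $d>0$, and let $Q(d)=\sup_x\mathbb P_s[x\le D\le x+d]$. By independence,
$$(1-\pi_n)Q(d)\le(d+2\theta)\sup f,$$
$$\mathbb P_s[\theta\le D'\le d-\theta]\le\mathbb P_s[0\le D\le d]+\pi_nQ(d).$$
The first inequality gives $\limsup\lambda Q(d)\le d\phi(0)$. The second then gives $\lambda\mathbb P_s[0\le D\le d]\to d\phi(0)$.

Finally,
$$\mathbb E_s[e^{-D};D\ge0]=\int_0^\infty e^{-x}\,\mathbb P_s[0\le D\le x]\,dx,$$
and $Q(x)\le(1+x)Q(1)$. Dominated convergence proves (15). ∎

## D Supporting lemmas for the sparse model

Let $\Delta_n$ be the Kolmogorov distance between the resampling law and $N(0,1)$. Let $M_n=\max_iU_i$.

**Lemma 1.** *Under Assumptions 1–2, $V/m\to\sigma^2$ and $\Delta_n\to0$ in probability. Under $H_0$, both $W_n$ and the GCM statistic equal $W_n^0+o_{\mathbb P}(1)$, where the law of $W_n^0$ given $(Y,Z)$ converges in probability to $N(0,1)$.*

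*Proof.* First, $V/m=(1+o_{\mathbb P}(1))\,n^{-1}\sum_ig(Z_i)e_i^2\to\sigma^2$. Hence there is a constant $C$ such that, with probability tending to one, for all $x>0$,
$$\sum_{|a_i|>x}v_ia_i^2\le\frac Cn\sum_i(|U_i|+1)^2\,\mathbb 1\big(|U_i|+1>x\sigma\sqrt m/2\big). \tag{17}$$
For fixed $x$, the mean of the right side tends to zero. Lindeberg's theorem gives $\Delta_n\to0$.

Now assume $H_0$, and let $W_n^0=\sum_i(X_i-\mu_x(Z_i))U_i/(\sigma\sqrt m)$. The same argument gives its conditional normal limit. As in Shah and Peters (2020), the difference $\sqrt V\,W_n-\sigma\sqrt m\,W_n^0$ is the sum of three terms:
$$\sum_i(X_i-\mu_x(Z_i))(e_i-U_i),\qquad\sum_i(\mu_x(Z_i)-\mu_i)U_i,\qquad\sum_i(\mu_x(Z_i)-\mu_i)(e_i-U_i).$$
The first is centered given $(Y,Z)$, with conditional variance $O(m\delta_y^2)$. The second is centered given $(X,Z)$, with conditional variance $O_{\mathbb P}(m^2\delta_x^2/n)$. The third is $O(m\delta_x\delta_y)$. All three are $o_{\mathbb P}(\sqrt m)$.

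For the GCM denominator, the Euclidean distance between the vectors $((X_i-\mu_i)e_i)_i$ and $(X_iU_i)_i$ is at most
$$\delta_y\Big(\sum_iX_i\Big)^{1/2}+\|e\|_2\max_i\mu_i=o_{\mathbb P}(\sqrt m).$$
Moreover, $m^{-1}\sum_iX_iU_i^2\to\sigma^2$ in probability. Indeed, the part with $|U_i|\le A$ has variance at most $A^4/m$, and the rest has mean $\mathbb E[g(Z)U^2;|U|>A]$. The centering term in the sum of squares is $O_{\mathbb P}(m/n)$, which is negligible. ∎

**Lemma 2.** *Consider a sum (4), and let $t>0$.*

*(i) For all $C,\varepsilon>0$ there is $\Delta>0$, depending only on $(t,C,\varepsilon)$, with the following property. If $S$ is within Kolmogorov distance $\Delta$ of $N(0,1)$ and $\sum_{a_i>1}\mu_ie^{ta_i}\le C$, then $h\ge t-\varepsilon$.*

*(ii) If $ta_j(1-\mu_j)\ge\log(1/\mu_j)+t^2/2+1$ for some $j$, then $h\le t$.*

*(iii) Under Assumptions 1–2, $h_n\to0$ in probability along any subsequence on which $M_n/(\sqrt m\log n)\to\infty$ in probability.*

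*Proof.* Since $k_i(t)\le\mu_i(e^{ta_i}-1-ta_i)$, the hypothesis of (i) gives $K(t)\le t^2e^t+C$. A sequence of counterexamples with $\Delta\to0$ would contradict (8).

Part (ii) follows from $K(t)\ge k_j(t)\ge\log\mu_j+ta_j(1-\mu_j)$.

Part (iii) follows from (ii), because $V/m\to\sigma^2$ and all $\mu_i\in[1/n,1/2]$ with probability tending to one. ∎

**Lemma 3.** *Suppose $0<y_n=o(n^{1/\gamma})$ along a subsequence. Then there is a nondegenerate symmetric law for $U$ with $\mathbb E|U|^\gamma<\infty$ such that $\mathbb P[M_n\ge y_n]\to1$ along a further subsequence.*

*Proof.* Choose increasing $n_k\ge8^k$ in the subsequence with $y_{n_k}^\gamma/n_k\le4^{-k}$. Put mass $k/n_k$ at each of $\pm y_{n_k}$, and split the remaining mass equally between $\pm1$. Then $\mathbb E|U|^\gamma\le1+\sum_k2k4^{-k}$, and $\mathbb P[M_{n_k}<y_{n_k}]\le e^{-k}$. ∎

## E Proof of Theorem 3

We apply the deterministic results along subsequences on which their hypotheses hold almost surely.

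Suppose $\mathbb E|U|^\gamma<\infty$ and $m\gtrsim n^{2/\gamma}/\log^2n$. Then $\max_i|U_i|=o_{\mathbb P}(n^{1/\gamma})$, so
$$b:=\max_i|a_i|=o_{\mathbb P}(n^{1/\gamma}/\sqrt m)=o_{\mathbb P}(\log n).$$
With $\gamma'=\min\{\gamma,3\}$, we have
$$\ell\le b^{3-\gamma'}\sum_iv_i|a_i|^{\gamma'}=O_{\mathbb P}(m^{1-\gamma'/2}\log n).$$
Hölder's inequality gives $\ell\ge n^{-1/2}$. So for some $c>0$, with probability tending to one,
$$c\log n\le L\le\log n. \tag{18}$$

### E.1 Sufficiency

Since $T\ge1$, condition (5) implies $m\gtrsim n^{2/\gamma}/\log^2n$. By passing to subsequences, it is enough to consider two cases.

*Case 1: $T=o(\log n)$.* Condition (5) gives $Tb=o_{\mathbb P}(\log n)$. By (18) and Theorem 2(c), $h_n\ge4T$ with probability tending to one. Theorem 2(a) then gives $\mathrm{RE}_n(T)\to0$.

*Case 2: $T\gtrsim\log n$.* Condition (5) gives $m\gtrsim n^{2/\gamma}$. Hence $b=o_{\mathbb P}(1)$, and with probability tending to one, $\sum_i|a_i|^\gamma\le Cn/m^{\gamma/2}=O(1)$.

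Take $\eta=A/\sqrt m$. For a large constant $A$, (17) and the law of large numbers give $\sum_{|a_i|\le\eta}v_ia_i^2\ge1/2$ with probability tending to one. Since $T\eta\to0$, Proposition 1 applies.

### E.2 Necessity

Pass to a subsequence on which the ratio in (5) tends to zero. We take no covariates, $Y=U$, and $X$ independent of $Y$. After passing to a further subsequence, one of two cases holds.

*Case 1: $\sqrt m\log n=o(n^{1/\gamma})$.* Choose $y_n$ with $\sqrt m\log n\ll y_n\ll n^{1/\gamma}$, and take $U$ from Lemma 3. Along the resulting subsequence, $h_n\to0$ by Lemma 2(iii). By Lemma 1 and Theorem 1(b), $p_{\rm LR}(1)\to-\infty$ while $p(1)\to\bar\Phi(1)$, in probability.

*Case 2: $m\gtrsim n^{2/\gamma}/\log^2n$.* Let $T'=\min\{T,\log n\}$. Then $\sqrt m\log n/T'=o(n^{1/\gamma})$, which forces $T'\to\infty$. We can therefore choose $1\le T''=o(T')$ and $y_n$ such that
$$\sqrt m\log n/T''\ll y_n\ll n^{1/\gamma}.$$
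Take $U$ from Lemma 3. Along the resulting subsequence, (18) holds, $T''=o(\log n)$, and $T''\max_ia_i/\log n\to\infty$ in probability.

With probability tending to one, $\log(1/\mu_i)\le\log n$ for all $i$. Theorem 2(c) then gives $h_n\le T''$. Theorem 2(b), applied at the cutoff $h_n+1/2\le T$, yields $\mathbb P[\mathrm{RE}_n(T)\ge1/2]\to1$. ∎

## F Proof of Theorem 4

The claims for the dCRT and the GCM test follow from Lemma 1.

Suppose that, along some subsequence, $(W_n,h_n)\Rightarrow(N,H)$, where $H\in[0,\infty]$ is independent of $N$. Apply Skorokhod's representation theorem jointly to $W_n$, $h_n$ and the resampling law.

Let $z_\alpha=\bar\Phi^{-1}(\alpha)>0$. Outside the null event $N\in\{0,H,z_\alpha\}$, Theorem 1 shows that the rejection indicator converges to $\mathbb 1(N>\min\{H,z_\alpha\})$. Hence, along that subsequence,
$$\alpha_n\to\mathbb E\max\{\alpha,\bar\Phi(H)\}. \tag{19}$$
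In particular, the limit is $\alpha$ if $h_n\to\infty$ in probability, and $1/2$ if $h_n\to0$ in probability.

### F.1 Proof of (a)

Under the stated condition, Case 1 of Section E.1 applies to every constant $T\ge1$. So $h_n\to\infty$ in probability. Otherwise, Case 1 of Section E.2 gives a model in which $h_n\to0$ along a subsequence.

### F.2 Proof of (b)

Suppose $\mathbb Ee^{cU}<\infty$, and fix $t>0$. With probability tending to one, $t/\sqrt V\le c/2$, and
$$\sum_{a_i>1}\mu_ie^{ta_i}\le\sum_{a_i>1}\mu_ia_i^2e^{ta_i}\le\frac Cn\sum_i(U_i^++1)^2e^{c(U_i^++1)/2}=O_{\mathbb P}(1).$$
Lemmas 1 and 2(i) give $h_n\to\infty$ in probability.

Suppose instead that there is no such $c$. Then for each $k$ there are arbitrarily large $y$ with $\mathbb P[U>y]\ge e^{-y/k^2}$. Choose such values $y_k\ge k^3$ so that $n_k=\lceil e^{2y_k/k^2}\rceil$ is strictly increasing.

Set $m=k$ for $n_k\le n<n_{k+1}$. Then $m\to\infty$ and $m/n\to0$. Moreover,
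$$n_k\,\mathbb P[U>y_k]\ge e^k,\qquad y_k\ge\tfrac13k^2\log n_k .$$
Thus $M_n/(\sqrt m\log n)\to\infty$ in probability along $(n_k)$, and Lemma 2(iii) applies.

### F.3 Proof of (c)

The tail assumption gives $y_0n^{1/\gamma}/M_n\Rightarrow\mathcal E^{1/\gamma}$. If $\kappa=0$, Lemma 2(iii) gives $h_n\to0$.

Now let $\kappa>0$, and write $a_*=\max_ia_i=(1+o_{\mathbb P}(1))M_n/(\sigma\sqrt m)$. By Markov's inequality, the number of $i$ with $a_i>1$ is $O_{\mathbb P}(nm^{-\gamma/2})$. Therefore
$$\sum_{a_i>1}\mu_ie^{ta_i}\le O_{\mathbb P}(m^{1-\gamma/2})\,e^{ta_*}. \tag{20}$$
If $\kappa=\infty$, then $a_*=o_{\mathbb P}(\log n)$, so (20) tends to zero for every $t$. Lemma 2(i) gives $h_n\to\infty$.

Finally, let $0<\kappa<\infty$. Put
$$\Lambda=(1-2/\gamma)\log n,\qquad H_n=\Lambda\sigma\sqrt m/M_n,$$
so that $H_n\Rightarrow H$. Uniformly in $i$,
$$m^{1-\gamma/2}=e^{-(1+o(1))\Lambda},\qquad\log(1/\mu_i)=(1+o_{\mathbb P}(1))\Lambda,\qquad a_*=(1/H_n+o_{\mathbb P}(1))\Lambda .$$

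Fix $t,\varepsilon>0$. By (20) and Lemma 2(i),
$$\mathbb P[H_n>t+\varepsilon,\ h_n<t-\varepsilon]\to0.$$
By Lemma 2(ii) and $\max_i\mu_i\to0$,
$$\mathbb P[H_n<t-\varepsilon,\ h_n>t]\to0.$$
Since $H_n$ is asymptotically tight in $(0,\infty)$, letting $t$ range over a finite grid shows that $h_n-H_n\to0$ in probability.

The variable $H_n$ is a function of $(Y,Z)$. Lemma 1 therefore gives $(W_n,h_n)\Rightarrow(N,H)$ with independent coordinates, and (19) completes the proof. ∎
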